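\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\otilde}{\tilde{O}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\block}{\texttt{SmoothBlock}}
\newcommand{\solver}{\texttt{SmoothHorizon}}

\begin{document}

\title{Horizon Smoothing and the Complexity of Approximately Solving\\ Finite Horizon Markov Decision Processes}
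\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the time needed to approximately solve a finite horizon Markov Decision Process (MDP) depends on the horizon $H$, when transitions and rewards do not change over time. Given $|S|$ states, $|A|$ actions and rewards in $[-M,M]$, we compute the optimal values to additive error $\epsilon\le MH$, with probability $9/10$, in expected time\footnote{Running times count arithmetic operations, and $\otilde$ hides factors polylogarithmic in $|S|$, $|A|$, $H$ and $MH/\epsilon$.}
\[
\otilde\left(|S|^8|A|^3\sqrt{MH/\epsilon}\right).
\]
This holds for every such MDP if $\epsilon\ge C_0|S|M\log H$, where $C_0$ is an absolute constant. It holds for all smaller $\epsilon$ as well if the MDP is lazy, meaning that every action stays in place with probability at least $1/2$. The algorithm also returns a policy with error $O(\epsilon|S|\log H)$.

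We give two matching lower bounds for computing values. They assume the randomized Strong Exponential Time Hypothesis and apply to algorithms with polynomial dependence on $|S|$ and $|A|$. The exponent $1/2$ cannot be lowered, even for lazy MDPs. At error $|S|^{1-\delta}M$, for any fixed $\delta>0$, general MDPs require the essentially linear dependence on $H$ of backward induction.

The algorithm rests on a new property of value iteration: the optimal value of each state is nearly a convex function of the horizon, with bounds that do not depend on the transition probabilities.
\end{abstract}

\newpage

\section{Introduction}

In a finite horizon Markov decision process (MDP), a controller acts for $H$ steps and seeks to maximize its expected total reward. The standard solution is backward induction, or value iteration, which finds the optimal values $v_h$ for $h$ remaining steps from those for $h-1$ remaining steps. It takes $O(|S|^2|A|H)$ time. We consider time-homogeneous MDPs, whose transitions and rewards are the same at every step. The horizon then occupies only $\log H$ bits of the input, and it is not clear that $H$ iterations are needed.

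For discounted MDPs the analogous question is well understood. Sidford, Wang, Wu and Ye \cite{SWWY18} show that interior point methods solve them with only logarithmic dependence on the effective horizon $1/(1-\gamma)$. The same paper gives variance reduced algorithms for finite horizon MDPs. These improve the dependence on $|S|$, but their running times grow faster than $H$. The difficulty is that an optimal finite horizon policy consults the clock, so the associated linear program has a copy of every state for every time step.

In this paper we determine when this can be avoided and by how much. We allow polynomial dependence on $|S|$ and $|A|$, but no dependence on mixing times or on the smallest transition probability. Under a standard hypothesis, the optimal exponent of $H$ for computing values drops from $1$ to $1/2$ when the permitted error passes roughly $|S|M$, the reward of $|S|$ steps.

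\subsection{Our Results}

All MDPs in this paper are time-homogeneous, with rewards in $[-M,M]$ and horizon $H\ge2$. An MDP is \emph{lazy} if every action leaves the state unchanged with probability at least $1/2$. Fine discretizations of continuous time MDPs are lazy. Our main result is the following algorithm.

\begin{theorem}[Upper Bound]\label{thm:main}
There is an absolute constant $C_0$ for which the following holds. Let $0<\epsilon\le MH$, and suppose that $\epsilon\ge C_0|S|M\log H$ or that the MDP is lazy. Then in expected time
\[
\otilde\left(|S|^8|A|^3\sqrt{MH/\epsilon}\right)
\]
we can compute a vector $u$ and a policy such that, with probability at least $9/10$, $\|u-v_H\|_\infty\le\epsilon$ and the policy is $O(\epsilon|S|\log H)$-optimal.
\end{theorem}

The policy is randomized and is stored in compressed form. It remembers one earlier state and $O(\log H)$ switching times, and each of its actions can be drawn in $\otilde(|A|)$ time. If the MDP is lazy, the rewards are nonnegative and the optimal values are at most $1$, then the factor $\sqrt{MH/\epsilon}$ can be replaced by $\sqrt{|S|/\epsilon}$ (Corollary~\ref{cor:bounded}). This covers the maximum probability of reaching a target within $H$ steps in a lazy MDP.

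Both the square root and the restriction on $\epsilon$ are needed, assuming the randomized Strong Exponential Time Hypothesis (SETH).

\begin{theorem}[Lower Bounds]\label{thm:lower}
Assume randomized SETH, and fix $\delta>0$ and $a\in[0,1)$. No bounded-error algorithm computes $v_H$
\begin{enumerate}
\item to additive error $|S|^{1-\delta}M$ on all MDPs in time $\mathrm{poly}(|S|,|A|,\log H)\cdot H^{1-\delta}$, or
\item to additive error $\epsilon=MH^a$ on all lazy MDPs in time $\mathrm{poly}(|S|,|A|,\log H)\cdot(MH/\epsilon)^{1/2-\delta}$.
\end{enumerate}
\end{theorem}

The finite horizon algorithm of \cite{SWWY18} exploits the first order bound $\|v_{h+k}-v_h\|_\infty\le kM$. Ours exploits a one-sided second order bound.

\begin{theorem}[Near-Convexity]\label{thm:convex-intro}
There is an absolute constant $C$ such that for every MDP, every state $i$ and all integers $1\le k\le h/2$,
\[
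v_{h+k}(i)-2v_h(i)+v_{h-k}(i)\ \ge\ -CM\left(|S|+|S|^7\log^3h\cdot\frac{k^2}{h}\right).
\]
For lazy MDPs the first term in the parentheses can be dropped.
\end{theorem}

There is no corresponding upper bound, since a change of optimal action can create a second difference of order $kM$ at an arbitrarily late time.

\subsection{Approach Overview}

Suppose that an optimal controller runs with a clock that is wrong by $k$ steps, where $k$ is drawn from a Gaussian of width about $\Delta$. The probability that it uses a given state-action pair is then a very smooth function of time. To high precision, this function is described by $\otilde(H/\Delta)$ numbers. We can optimize over all such smooth occupation measures with a banded linear program, in time nearly linear in $H/\Delta$.

The first order bound shows that a wrong clock costs $O(M\Delta)$. Because the clock error is symmetric, its cost can in fact be written in terms of second differences of $v_h$. Theorem~\ref{thm:convex-intro} then reduces the cost at typical times to about $|S|M+M\Delta^2/H$, with a polynomial factor in $|S|$ on the second term. Taking $\Delta\approx\sqrt{\epsilon H/M}$ gives our running time. We use narrower Gaussians near both ends of the horizon.

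Most of the work is in Theorem~\ref{thm:convex-intro}. We must rule out a controller that uses its clock to sustain slow oscillations in the values. A telescoping identity shows that the actions along an optimal trajectory are, on average, nearly optimal at nearby times too. On a typical window, value iteration is therefore close to the linear recursion of one Markov chain. A Markov chain with few states damps every slow oscillation. Applying this at every time scale shows that second differences are small at a typical point of the trajectory. Convexity of the value operator carries the lower bound back to the start of the trajectory.

\section{Previous Work}

\paragraph{Finite Horizon MDPs}
Backward induction is due to Bellman \cite{Bel57}. Papadimitriou and Tsitsiklis \cite{PT87} raised the question of the complexity of the time-homogeneous problem. Balaji et al.\ \cite{BKNPS19} showed that finding an exactly optimal action is EXP-complete when $H$ is written in binary. Tseng \cite{Tse90} obtained running times proportional to $\log H$ under discounting or a stability assumption, but these also depend on the rate of contraction. Similarly, a stationary policy is nearly optimal when the bias vector of the average reward problem has small span \cite{Put94}. That span cannot be bounded in terms of $|S|$ and $M$.

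A familiar approximation replaces the deadline by a sum of $K$ memoryless phases, as in Carr's method for option pricing \cite{Car98}. This gives $K$ discounted problems and perturbs the horizon by about $H/\sqrt K$. It uses fewer than $H$ phases only when $\epsilon$ exceeds about $M\sqrt H$. For continuous time models, Fearnley et al.\ \cite{FRSZ11} give higher order schemes whose cost is at least linear in the product of the time bound and the largest rate.

\paragraph{Sampling and Interior Point Methods}
Variance reduced value iteration \cite{SWWY18} was refined to obtain nearly optimal sample complexity \cite{SWWYY18} and faster running times for discounted MDPs \cite{JKSW24}. Interior point methods solve discounted MDPs in time $|S|^2|A|+|S|^{2.5}$ up to logarithmic factors \cite{BLL21}. These results do not give a dependence on $H$ below linear for the finite horizon problem at the accuracy we consider.

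\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Backward Induction & $|S|^2|A|H$ & \cite{Bel57}\\ \hline
Randomized Value Iteration & $|S||A|M^2H^5/\epsilon^2$ & \cite{SWWY18}\\ \hline
Variance Reduced Value Iteration & $|S|^{5/3}|A|H^{5/3}(M/\epsilon)^{2/3}$ & \cite{SWWY18}\\ \hline
Randomized Deadline & $\mathrm{poly}(|S|,|A|)\,(MH/\epsilon)^2$ & cf.\ \cite{Car98}\\ \hline
Horizon Smoothing & $|S|^8|A|^3\sqrt{MH/\epsilon}$ & This Paper\\ \hline
\end{tabular}
\end{center}
\caption{\textbf{Running Times to Compute $\epsilon$-Optimal Values in Finite Horizon MDPs}: Logarithmic factors are omitted. The second row assumes sampling access to the transitions, and the third applies in an intermediate range of $\epsilon$. The last row requires $\epsilon\ge C_0|S|M\log H$ or a lazy MDP.}
\label{tab:times}
\end{table}

\paragraph{Related Techniques}
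Several of our tools have earlier sources. Krylov \cite{Kry97} used smoothing together with convexity of the Bellman equation to bound discretization errors. Restricting the linear program of an MDP to a polynomial basis goes back to Schweitzer and Seidmann \cite{SS85}. Lemma~\ref{lem:resolvent} is a resolvent form of the theorem of Dmitriev and Dynkin \cite{DD46} that eigenvalues of a stochastic matrix near $1$ lie in a sector. We combine it with a standard Littlewood--Paley decomposition, and later use the Hyers--Ulam principle that an approximately convex function is close to a convex one \cite{HU52}. Our first lower bound encodes assignments by residues, as in \cite{SM73}. Our second resembles Goldfarb's deformed cube \cite{Gol94}.

\paragraph{Summary}
Table~\ref{tab:times} compares the running times. We know of no earlier algorithm that attains error $M\cdot\mathrm{poly}(|S|,\log H)$ on all MDPs in time $\mathrm{poly}(|S|,|A|)\cdot H^{1-\Omega(1)}$. Our dependence on $|S|$ and $|A|$ is much worse than that of earlier methods, so the improvement concerns long horizons.

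\section{Preliminaries}

An MDP is a tuple $(S,A,P,r,H)$, and we write $n=|S|$. Action $a$ at state $i$ earns $r_a(i)\in[-M,M]$ and leads to state $j$ with probability $p_a(i,j)$. The vector of these probabilities is $p_a(i)$. \emph{Time $h$} always means that $h$ steps remain, so time decreases along a trajectory. Logarithms are in base $2$, and $C$ denotes an absolute constant that may change from line to line. We set
\[
\beta=0\ \text{ if the MDP is lazy,}\qquad \beta=nM\ \text{ otherwise.}
\]

\begin{definition}[Values and Gaps]
The value operator is $T(u)_i=\max_a[r_a(i)+p_a(i)^\top u]$. We let $v_0=\vec0$ and $v_{h+1}=T(v_h)$ for all $h\ge0$, including $h\ge H$. The \emph{gaps}, \emph{slopes} and \emph{second differences} are
\[
g_h(i,a)=v_h(i)-r_a(i)-p_a(i)^\top v_{h-1}\ge0,\qquad L_h=\|v_{h+1}-v_h\|_\infty,\qquad D^k_h=v_{h+k}-2v_h+v_{h-k}.
\]
\end{definition}

\begin{definition}[Policies and Loss]
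Policies may be randomized and history dependent. A policy is \emph{$\epsilon$-optimal} if from every state $i$ at time $H$ its expected reward is at least $v_H(i)-\epsilon$. Its \emph{loss} on a time interval is the expected sum of the gaps of the actions it takes there.
\end{definition}

Suppose a policy starts in state $i$ at time $h$ and is stopped at time $t$ with terminal payment $v_t$. By telescoping, its expected return is $v_h(i)$ minus its loss.

\begin{definition}[Optimal Flow]
Start in state $i$ at time $h^*$ and always take an action of gap zero. We write $\nu_h$ for the distribution of the state at time $h$, and $F_h$ for that of the state-action pair. Both are zero for $h>h^*$. We call $F$ an \emph{optimal flow} from $(i,h^*)$.
\end{definition}

\subsection{Value Iteration Facts}

The first fact bounds the slopes. Call $B$ a \emph{slope budget} if $L_h\le B/(h+1)$ for all $0\le h<H$.

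\begin{lemma}[Slopes]\label{lem:slopes}
We have $M\ge L_0\ge L_1\ge\cdots$, so $MH$ is a slope budget. If the rewards are nonnegative, then $n\|v_H\|_\infty$ is also a slope budget.
\end{lemma}
\begin{proof}
The first claim holds because $T$ is nonexpansive in $\ell_\infty$. With nonnegative rewards $v_h$ is nondecreasing in $h$, so $(h+1)L_h\le\sum_{s\le h}\|v_{s+1}-v_s\|_1=\|v_{h+1}\|_1\le n\|v_H\|_\infty$.
\end{proof}

The second fact gives the cost of following an optimal flow with a wrong clock.

\begin{lemma}[Shifts]\label{lem:shift}
Let $F$ be an optimal flow from $(i,h^*)$ and let $0\le t\le h^*$. For any vectors $u_t,\dots,u_{h^*}$, put $g^u_h(j,a)=u_h(j)-r_a(j)-p_a(j)^\top u_{h-1}$. Then
\begin{equation}\label{eq:shift}
\sum_{t<h\le h^*}\langle F_h,g^u_h\rangle=(u_{h^*}-v_{h^*})(i)-\nu_t^\top(u_t-v_t).
\end{equation}
Consequently $D^k_{h^*}(i)\ge\nu_t^\top D^k_t$ whenever $1\le k\le t$.
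\end{lemma}
\begin{proof}
Since $\langle F_h,g_h\rangle=0$, the term for $h$ equals $\nu_h^\top(u_h-v_h)-\nu_{h-1}^\top(u_{h-1}-v_{h-1})$, and the sum telescopes. For the last claim take $u_h=(v_{h+k}+v_{h-k})/2$, for which $g^u_h=(g_{h+k}+g_{h-k})/2\ge0$.
\end{proof}

\section{Near-Convexity of Value Iteration}\label{sec:convex}

We prove Theorem~\ref{thm:convex-intro} in three parts.
\begin{itemize}
\item Section~\ref{sec:chains}: Markov chains with few states damp slow oscillations.
\item Section~\ref{sec:typical}: second differences are small at a typical point of an optimal trajectory.
\item Section~\ref{sec:everywhere}: the lower bound on second differences holds at every state and time.
\end{itemize}

\subsection{Oscillations of Markov Chains}\label{sec:chains}

\begin{lemma}[Resolvent Bound]\label{lem:resolvent}
Let $Q$ be a nonnegative $n\times n$ matrix with row sums at most $1$, and let $0<|\omega|\le\pi$. Suppose that $|\omega|\le1/n$ or that every diagonal entry of $Q$ is at least $1/4$. Then $I-e^{\ii\omega}Q$ is invertible, and its inverse has $\ell_\infty$ operator norm at most $72n^2/|\omega|$.
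\end{lemma}
\begin{proof}
Let $y$ be a complex vector with $\|y\|_\infty=1$, and put $b=\|(I-e^{\ii\omega}Q)y\|_\infty$. It suffices to show $b\ge|\omega|/(72n^2)$. After multiplying $y$ by a scalar of modulus one, we may assume $y(i)=1$ for some $i$.

First let $|\omega|\le1/n$. Put $m=\lfloor1/(n|\omega|)\rfloor$ and $J=nm\le1/|\omega|$. We may assume $Jb<1$. Run the chain $Q$ from $X_0=i$, sending the missing mass to an absorbing state where $y=0$. The quantity $Z_s=1-\mathrm{Re}(e^{\ii s\omega}y(X_s))$ is nonnegative, and $\E[Z_{s+1}\mid X_s]\le Z_s+b$. Since $Z_0=0$, we can choose successors one at a time to obtain a path with $Z_s\le sb$ for all $s\le J$. This path avoids the added state, and along it
\[
|y(X_s)-e^{-\ii s\omega}|^2\le2Z_s\le2Jb.
\]
Among the times $0,m,\dots,nm$ there are two, $s<s'$, with $X_s=X_{s'}$. The angle $(s'-s)|\omega|$ lies in $[1/(2n),1]$, so
\[
\frac1{3n}\le|e^{-\ii s\omega}-e^{-\ii s'\omega}|\le2\sqrt{2Jb}.
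\]
Hence $b\ge1/(72n^2J)\ge|\omega|/(72n^2)$.

Now let $|\omega|>1/n$. Then $Q-I/4$ has norm at most $3/4$, and so
\[
b\ge|1-e^{\ii\omega}/4|-\frac34\ge\frac{1-\cos\omega}4\ge\frac{\omega^2}{2\pi^2}\ge\frac{|\omega|}{20n}.\qedhere
\]
\end{proof}

To apply the lemma we filter sequences by frequency. Let $m(\omega)=\sum_{s\in\Z}m_se^{\ii s\omega}$ be an infinitely differentiable periodic function, with scalar or matrix values. For a sequence $(y_h)_{h\in\Z}$ of at most linear growth, put $(m*y)_h=\sum_sm_sy_{h-s}$. Multiplying two such functions composes the filters, and if $m(0)=0$ then the filter annihilates constant sequences.

Suppose that $m$ vanishes for $4/\ell<|\omega|\le\pi$, and that $\|m\|\le G$ and $\|m'''\|\le GW^3$ everywhere, for some norm and some $W\ge1$. Integrating by parts three times gives
\begin{equation}\label{eq:kernel}
\|m_s\|\le\frac{CG}{\ell}\min\left\{1,\frac{W^3}{|s|^3}\right\}.
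\end{equation}
The right sides sum to $O(GW/\ell)$. When weighted by $|s|$, they sum to $O(GW^2/\ell)$.

\subsection{Second Differences Along an Optimal Trajectory}\label{sec:typical}

\begin{lemma}[Typical Second Differences]\label{lem:typical}
Let $1\le k\le t$ and $N\ge4k$, and put $L=L_{t-k}$. Take an optimal flow from $(i,t+N)$. Draw $h$ uniformly from $\mathcal I=\{t+1,\dots,t+N\}$ and then draw $j$ from $\nu_h$. With probability at least $1/2$,
\[
|D^k_h(j)|\le C\beta+Cn^7\log^2N\cdot\frac{k^2L}{N}.
\]
\end{lemma}
\begin{proof}
We always have $|D^k_h(j)|\le2kL$, which suffices if $N<4n^3$. Assume $N\ge4n^3$.

\medskip\noindent\emph{Step 1: extending to all times.}
Put $\tilde v_h=v_{\max\{h,t\}}$ for $h\in\Z$. This sequence is $L$-Lipschitz in $\ell_\infty$. For the analysis only, introduce an idle action that earns nothing and keeps the state fixed. Redefine the flow at all times $h\le t$ so that it takes this action. For real and idle actions, put $\tilde g_h(j,a)=\tilde v_h(j)-r_a(j)-p_a(j)^\top\tilde v_{h-1}$. We claim that
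\begin{equation}\label{eq:diagonal}
\sum_{h\in\Z}\langle F_h,|\tilde g_{h+s}|\rangle\le5L|s|\qquad\text{for all }s\in\Z.
\end{equation}
By \eqref{eq:shift} with $u_h=\tilde v_{h+s}$, we have $\sum_{h\in\mathcal I}\langle F_h,\tilde g_{h+s}\rangle\le2L|s|$. For a real action, $\tilde g_{h+s}\ge0$ if $h+s>t$. For the at most $|s|$ other $h\in\mathcal I$ we have $\tilde g_{h+s}\ge g_{t+1}-L\ge-L$. So the terms of \eqref{eq:diagonal} with $h\in\mathcal I$ sum to at most $4L|s|$. For the idle action, $|\tilde g_{h+s}|$ is at most $L$ and vanishes unless $h+s>t$. So the terms with $h\le t$ sum to at most $L|s|$.

\medskip\noindent\emph{Step 2: splitting into frequency bands.}
Fix a smooth even function $\theta$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\ell=1,2,4,\dots$ and $|\omega|\le\pi$, let $\theta_\ell(\omega)=\theta(\ell\omega)$. Put $\chi_1=1-\theta_1$ and $\chi_\ell=\theta_{\ell/2}-\theta_\ell$ for $\ell\ge2$. Then $\chi_\ell$ is supported on $1/\ell\le|\omega|\le4/\ell$. Let $\ell_1$ be the largest power of two that is at most $N/n^2$, so that
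\[
1=\theta_{\ell_1}+\sum_{\ell\le\ell_1}\chi_\ell.
\]
For $h\ge t+k$ we have $D^k_h=(d*\tilde v)_h$, where
\[
d(\omega)=2\cos k\omega-2=\Big|\sum_{0\le s<k}e^{\ii s\omega}\Big|^2\,(e^{-\ii\omega}-1)\,(1-e^{\ii\omega}).
\]

We first bound the contribution of $\theta_{\ell_1}$. The coefficients of the first factor of $d$ are nonnegative and sum to $k^2$. By \eqref{eq:kernel} with $G=C/\ell_1$ and $W=\ell_1$, the coefficients of $(e^{-\ii\omega}-1)\theta_{\ell_1}$ have absolute sum $O(1/\ell_1)$. The last factor maps $\tilde v$ to a sequence bounded by $L$. Thus every entry of $(d\theta_{\ell_1})*\tilde v$ is $O(n^2k^2L/N)$.

If the MDP is not lazy, we also bound the bands with $\ell<4n$ directly. They sum to $1-\theta_{\ell_0}$, where $\ell_0\le\ell_1$ is the largest power of two below $4n$. The coefficients of $\theta_{\ell_0}$ sum to $1$, and by \eqref{eq:kernel} their first absolute moment is $O(n)$. So every entry of $(1-\theta_{\ell_0})*\tilde v$ is $O(nL)=O(\beta)$. Applying $d$ multiplies this bound by at most $4$.

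At most $1+\log N$ bands remain. For each of them put $y^\ell=(d\chi_\ell)*\tilde v$.

\medskip\noindent\emph{Step 3: bounding one band.}
Fix a remaining band $\ell$. Put $W=288n^2\ell$ and $\rho=1-1/W$, and let $w_s$ be the probability distribution on $\Z$ proportional to $\rho^{|s|}$. It satisfies $\sum_s|s|w_s\le W$. For $h\in\mathcal I$ put $\mu_h=\sum_sw_s\nu_{h+s}$ and $\|y\|_{(h)}=\sum_j\mu_h(j)|y(j)|$. We will show that
\begin{equation}\label{eq:band}
\sum_{h\in\mathcal I}\|y^\ell_h\|_{(h)}\le Cn^6k^2L.
\end{equation}

Fix $h\in\mathcal I$. On the support of $\mu_h$, consider the stationary policy that takes $a$ at $j$ with probability $\sum_sw_sF_{h+s}(j,a)/\mu_h(j)$. Let $\bar P$ be its transition matrix and $\bar r$ its reward vector. Entrywise,
\[
\mu_h^\top\bar P\le\sum_sw_s\nu_{h+s-1}^\top\le\rho^{-1}\mu_h^\top.
\]
In particular the support of $\mu_h$ is closed under $\bar P$, and we restrict all vectors and matrices to it. Let $\Sigma$ be the diagonal matrix with entries $\mu_h$. The operator norm of a matrix $X$ for $\|\cdot\|_{(h)}$ is the $\ell_\infty$ operator norm of $\Sigma^{-1}X^\top\Sigma$. The matrix $Q=\rho\,\Sigma^{-1}\bar P^\top\Sigma$ has row sums at most $1$. If the MDP is lazy, its diagonal entries are at least $1/4$. Otherwise $|\omega|\le1/n$ on the support of $\chi_\ell$. In both cases Lemma~\ref{lem:resolvent} shows that, on this support,
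\[
\|(I-e^{\ii\omega}\rho\bar P)^{-1}\|_{(h)}\le72n^2\ell=W/4.
\]
Also $\|(1-\rho)\bar P\|_{(h)}\le2/W$. By a Neumann series, $\mathcal R(\omega)=(I-e^{\ii\omega}\bar P)^{-1}$ exists there and has norm at most $W/2$. Differentiating the inverse shows that its derivative of order $m\le3$ has norm $O(W^{m+1})$.

Define $z_{h'}=\tilde v_{h'}-\bar r-\bar P\tilde v_{h'-1}$ for $h'\in\Z$. Its entries are averages of entries of $\tilde g_{h'}$, so
\begin{equation}\label{eq:z}
\|z_{h'}\|_{(h)}\le\sum_sw_s\langle F_{h+s},|\tilde g_{h'}|\rangle.
\end{equation}
Moreover $(I-e^{\ii\omega}\bar P)*\tilde v=\bar r+z$. The function $d\chi_\ell\mathcal R$ is smooth and vanishes at $0$, so $y^\ell=(d\chi_\ell\mathcal R)*z$.

The coefficients of $d\chi_\ell\mathcal R$ have norms bounded by numbers $\kappa_s$ that do not depend on $h$ and satisfy
\begin{equation}\label{eq:kappa}
\sum_s\kappa_s(|s|+W)\le Cn^6k^2.
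\end{equation}
To see this when $\ell\le k$, apply \eqref{eq:kernel} to $\chi_\ell\mathcal R$ with $G=CW$. The factor $d$ combines three shifts of size at most $k$, so the sum is $O(W^2(W+k)/\ell)=O(n^6k^2)$. When $\ell>k$, the derivative of $d$ of order $m\le3$ is $O((k/\ell)^2\ell^m)$ on the support of $\chi_\ell$. So \eqref{eq:kernel} applies to $d\chi_\ell\mathcal R$ with $G=C(k/\ell)^2W$, and the sum is $O(k^2W^3/\ell^3)=O(n^6k^2)$.

Now sum over $h$, using \eqref{eq:z} and then \eqref{eq:diagonal}:
\[
\sum_{h\in\mathcal I}\|y^\ell_h\|_{(h)}
\le\sum_{s',s}\kappa_{s'}w_s\sum_{h\in\Z}\langle F_{h+s},|\tilde g_{h-s'}|\rangle
\le5L\sum_{s'}\kappa_{s'}(|s'|+W).
\]
With \eqref{eq:kappa} this proves \eqref{eq:band}.

\medskip\noindent\emph{Step 4: returning to the trajectory.}
Split $\mathcal I$ into $\lceil N/W\rceil$ intervals of length at most $W$. For $h$ in such an interval $\mathcal J$ we have $\mu_h(j)\ge(CW)^{-1}\sum_{h'\in\mathcal J}\nu_{h'}(j)$. Since $W\le288N$, it follows that
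\[
\sum_{h\in\mathcal I}\ \sum_{j:\,\nu_h(j)>0}\frac{\nu_h(j)^2}{\mu_h(j)}\le CnW\lceil N/W\rceil\le CnN.
\]
For the random pair $(h,j)$ of the lemma, Cauchy--Schwarz and \eqref{eq:band} now give
\[
\E\sqrt{|y^\ell_h(j)|}\le\frac1N\sqrt{CnN\cdot n^6k^2L}=\sqrt{\frac{Cn^7k^2L}{N}}.
\]
Sum over the remaining bands and apply Markov's inequality. With probability at least $3/4$,
\[
\sum_\ell|y^\ell_h(j)|\le\Big(\sum_\ell\sqrt{|y^\ell_h(j)|}\Big)^2\le Cn^7\log^2N\cdot\frac{k^2L}N.
\]
Also $h\ge t+k$ with probability at least $3/4$. When both events hold, adding the bounds from Step 2 proves the lemma.
\end{proof}

\subsection{Obtaining a Bound at Every State}\label{sec:everywhere}

The next theorem implies Theorem~\ref{thm:convex-intro}, because all slopes are at most $M$.

\begin{theorem}\label{thm:convex}
For every state $i$ and all $1\le k\le h/2$,
\[
D^k_h(i)\ge-C\beta-Cn^7\log^3h\cdot\frac{k^2L_{\lfloor h/4\rfloor}}{h}.
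\]
\end{theorem}
\begin{proof}
Put $L=L_{\lfloor h/4\rfloor}$, $J=\lceil\log h\rceil+1$ and $N=\lfloor h/(2J)\rfloor$. If $4k>N$, then $k\ge h/(8J)$ and the bound $|D^k_h(i)|\le2kL$ suffices. Otherwise $N\ge h/(4J)$ and $k\le h/8$.

Let $\alpha(t)=\max\{0,-\min_jD^k_t(j)\}$. By Lemma~\ref{lem:shift}, $\alpha$ is nonincreasing for $t\ge k$. Take $t\ge h/2$ and any starting state $i'$ at time $t+N$. By the same lemma, $D^k_{t+N}(i')$ is at least the expected second difference at the random pair of Lemma~\ref{lem:typical}. This random variable is always at least $-\alpha(t)$. With probability at least $1/2$ it is at least $-\eta$, where $\eta=C\beta+Cn^7\log^2N\cdot k^2L/N$. Hence
\[
\alpha(t+N)\le\eta+\alpha(t)/2.
\]
Start from $\alpha(h-JN)\le2kL$ and apply this $J$ times. We obtain $\alpha(h)\le2\eta+kL/h$, which is the claimed bound.
\end{proof}

If $B$ is a slope budget, then $L_{\lfloor h/4\rfloor}\le4B/h$ for $h\le H$. So for some $\Gamma=Cn^7\log^3H$ with $\Gamma\ge2$,
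\begin{equation}\label{eq:convexB}
D^k_h(i)\ge-C\beta-\Gamma Bk^2/h^2\qquad\text{whenever }2k\le h\le H.
\end{equation}

\section{Finite Horizon MDP Algorithms}\label{sec:alg}

Section~\ref{sec:block} gives a subroutine, $\block$, that advances the values across a long time interval. Section~\ref{sec:solver} calls it $O(\log H)$ times to prove Theorem~\ref{thm:main}. We use the following linear programming algorithm.

\begin{theorem}[Dong, Lee and Ye \cite{DLY21}]\label{thm:dly}
Consider minimizing $c^\top x$ subject to $\mathbf Ax=b$ and $\underline x\le x\le\overline x$, where $\mathbf A$ has $m$ columns and full row rank. Join two rows by an edge if they are both nonzero in some column, and suppose a tree decomposition of this graph of width $\tau$ is given. Suppose that $\|\overline x-\underline x\|_2\le\rho_1$, and that some feasible point satisfies all the inequalities with slack $\rho_0>0$. For $0<\varepsilon\le1/2$, a feasible point whose objective is within $\varepsilon\|c\|_2\rho_1$ of the optimum can be found in expected time $m\tau^2\cdot\mathrm{polylog}(m\rho_1/(\rho_0\varepsilon))$.
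\end{theorem}

\subsection{Optimizing Over Smooth Flows}\label{sec:block}

The subroutine receives integers $h_0,h_1,\Delta\ge0$ with
\begin{equation}\label{eq:blockcond}
2\Delta\le h_0,\qquad h_0+\Delta<h_1,\qquad h_1+2\Delta\le H.
\end{equation}
It also receives an estimate $u\in[-MH,MH]^S$ of $v_{h_0}$ and a tolerance $\zeta\in(0,MH]$. Its task is to estimate $v_{h_1}$. Put $q=\lceil C_1\log(nMH^2/\zeta)\rceil$ for a large absolute constant $C_1$.

If $\Delta<4000q^2$, we use backward induction and let $\phi$ be the point mass at $0$. Otherwise let $\phi$ be the distribution on $\{-\Delta,\dots,\Delta\}$ with
\[
\phi(k)\propto\exp(-16qk^2/\Delta^2).
\]
In either case the error will be expressed through
\begin{equation}\label{eq:eta}
e_h=\sum_k\phi(k)v_{h+k}-v_h=\sum_{k\ge1}\phi(k)D^k_h,\qquad
\eta=\|e_{h_1}\|_\infty+\max\Big\{0,-\min_je_{h_0-\Delta}(j)\Big\}.
\end{equation}

We now describe the linear program for $\Delta\ge4000q^2$ and a fixed state $i$. It models a process that starts in $i$ at time $h_1+k$, with $k$ drawn from $\phi$, and is paid $u$ at time $h_0$. Put $b=q\lfloor\Delta/(2000q^2)\rfloor+2$, so that $b\le\Delta/(1000q)$. Starting at $h_0+1$, cover the times up to $h_1+\Delta$ by consecutive \emph{windows} of $b$ times each. For numbers $x_h(j,a)$, taken to be zero beyond the last window, define
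\begin{align*}
\res_h(j)&=\sum_ax_h(j,a)-\sum_{j',a}x_{h+1}(j',a)\,p_a(j',j)-\phi(h-h_1)\mathbf 1[j=i],\\
\Ret(x)&=\sum_{h>h_0}\sum_{j,a}x_h(j,a)\,r_a(j)+\sum_{j,a}x_{h_0+1}(j,a)\,p_a(j)^\top u.
\end{align*}
The state-action probabilities of any policy have all residuals zero, and $\Ret$ is then its expected return. We call such an $x$ an \emph{exact flow}.

On a window whose smallest time is $h'$, call a function \emph{admissible} if it has the form
\[
h\mapsto\sum_{s=0}^qc_s\Big(\frac{h-h'}{b}\Big)^s\qquad\text{with }|c_s|\le2^{-s}c_0\text{ for }1\le s\le q.
\]
Admissible functions are nonnegative on the window and form a convex cone. The \emph{checkpoints} of the window are the $q+1$ times $h'+s(b-2)/q$ for $0\le s\le q$, together with its largest time $h'+b-1$. With $\xi=H8^{-q}$, the linear program is
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\text{maximize}&\Ret(x)\\
\text{subject to}&h\mapsto x_h(j,a)\text{ is admissible on each window, with coefficients in }[-2,2],\\
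&|\res_h(j)|\le5\xi\text{ for every state }j\text{ and every checkpoint }h.
\end{array}
\end{equation}
Its variables are the polynomial coefficients.

\begin{algorithm}[H]
\caption{Smooth Block: $\block(u,h_0,h_1,\Delta,\zeta)$}
\begin{algorithmic}[1]
\If{$\Delta<4000q^2$}
\State Compute $u'=T^{h_1-h_0}(u)$, and let every $\pi^i$ be the resulting greedy policy.
\Else
\For{each state $i\in S$}
\State Find a feasible point $x$ of \eqref{eq:lp} whose objective is within $\zeta$ of the optimum.
\State Set $u'(i)=\Ret(x)$.
\State Let $\pi^i$ take $a$ at $(j,h)$ with probability proportional to $x_h(j,a)$, or any action if all are zero.
\EndFor
\EndIf
\State \Return $u'$, clipped to $[-MH,MH]^S$, and the policies $\pi^i$.
\end{algorithmic}
\end{algorithm}

We first show that the program contains a good approximation of the controller with a wrong clock. Let $F$ be an optimal flow from $(i,h_1)$, and put $x^*_h=\sum_k\phi(k)F_{h-k}$ for $h>h_0$. This is an exact flow, because the MDP is time-homogeneous.

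\begin{lemma}[Smooth Flows]\label{lem:smooth}
Let $\Delta\ge4000q^2$.
\begin{enumerate}
\item Some feasible point $\tilde x$ of \eqref{eq:lp} has $\|\tilde x_h-x^*_h\|_1\le2\xi$ for all $h$, and satisfies every inequality with slack at least $2^{-q}\xi/(n|A|)$.
\item If $x$ is feasible and $\hat x$ is the exact flow of the policy obtained from $x$, then $\|x_h-\hat x_h\|_1\le CnH2^q\xi$ for all $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that on each window, each translate $h\mapsto\phi(h-y)$ is within $8^{-q}$ of an admissible function. If the window is not contained in $[y-\Delta,y+\Delta]$, then $|h-y|\ge\Delta/2$ throughout it. There $\phi(h-y)\le e^{-4q}$, and the zero function works. Otherwise, for $h=h'+bz$ we can write $\phi(h-y)=\phi(h'-y)e^{\psi(z)}$, where
\[
\psi(z)=-16q\,\big(2(h'-y)bz+b^2z^2\big)/\Delta^2.
\]
For complex $|z|\le8$ we have $|\psi(z)|\le1/2$, so $|e^{\psi(z)}-1|\le1$. By Cauchy's estimate, the Taylor coefficient of $e^\psi$ of order $s\ge1$ is at most $8^{-s}$ in absolute value. Truncating at degree $q$ proves the claim.

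For part 1, substitute these approximations into $x^*_h=\sum_yF_y\,\phi(h-y)$. There are at most $H$ terms, and each $F_y$ is a probability distribution. So the result is admissible and is within $\xi$ of $x^*_h$ in $\ell_1$. Its constant coefficients are at most $1$. Add $\xi/(n|A|)$ to every constant coefficient to obtain $\tilde x$. Then $\|\tilde x_h-x^*_h\|_1\le2\xi$, so all residuals are at most $4\xi$ in absolute value. The stated slack follows.

For part 2, consider a window without its largest time. By the claim, $\res_h(j)$ is there within $\xi$ of a polynomial of degree at most $q$. This polynomial is bounded by $6\xi$ at $q+1$ equally spaced points, including both ends. Between these ends, the Lagrange basis polynomial of the $s$-th point is bounded by $\binom qs$. So $|\res_h(j)|\le7\cdot2^q\xi$ at all times. The flows $x$ and $\hat x$ choose actions with the same probabilities, which gives
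\[
\|x_h-\hat x_h\|_1\le\|x_{h+1}-\hat x_{h+1}\|_1+\|\res_h\|_1.
\]
Summing over at most $H$ times completes the proof.
\end{proof}

\begin{lemma}[Quality of $\block$]\label{lem:blockquality}
Let $\alpha=\|u-v_{h_0}\|_\infty$. Let $\loss(i,k)$ be the loss of $\pi^i$ when it starts in state $i$ at time $h_1+k$ and runs until time $h_0$. Then
\[
\|u'-v_{h_1}\|_\infty\le\alpha+\eta+4\zeta
\qquad\text{and}\qquad
\sum_k\phi(k)\,\loss(i,k)\le2\alpha+\eta+3\zeta\quad\text{for all }i.
\]
\end{lemma}
\begin{proof}
If backward induction is used, the value error is at most $\alpha$ since $T$ is nonexpansive. The greedy policy is optimal for the terminal payment $u$, so its loss is at most $2\alpha$.

Otherwise, the loss of any exact flow $x'$ is $\loss(x')=\sum_{h>h_0}\langle x'_h,g_h\rangle\ge0$, and
\begin{equation}\label{eq:ret}
\big|\Ret(x')-\big(v_{h_1}(i)+e_{h_1}(i)-\loss(x')\big)\big|\le\alpha.
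\end{equation}
Gaps are nonnegative, so \eqref{eq:shift} with $u_h=v_h+e_h$ gives
\begin{equation}\label{eq:lossstar}
\loss(x^*)\le\sum_k\phi(k)\sum_{h_0-\Delta<h\le h_1}\langle F_h,g_{h+k}\rangle=e_{h_1}(i)-\nu_{h_0-\Delta}^\top e_{h_0-\Delta}\le\eta.
\end{equation}
Changing every $x_h$ by at most $\gamma$ in $\ell_1$ changes $\Ret(x)$ by at most $2MH\gamma$. For $C_1$ large, each approximation in Lemma~\ref{lem:smooth} therefore changes the return by at most $\zeta$. Before clipping, we thus have
\[
|u'(i)-\Ret(\hat x)|\le\zeta\qquad\text{and}\qquad\Ret(\hat x)\ge\Ret(x^*)-3\zeta.
\]
By \eqref{eq:ret}, $\loss(\hat x)\le\loss(x^*)+2\alpha+3\zeta$, which proves the second claim. By \eqref{eq:ret} and \eqref{eq:lossstar},
\[
\nu_{h_0-\Delta}^\top e_{h_0-\Delta}-\alpha-4\zeta\ \le\ u'(i)-v_{h_1}(i)\ \le\ e_{h_1}(i)+\alpha+\zeta.
\]
Clipping cannot increase the error, so the first claim follows.
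\end{proof}

\begin{lemma}[Runtime of $\block$]\label{lem:blocktime}
$\block$ runs in expected time
\[
n^4|A|^3\cdot\frac{h_1-h_0}{\Delta+1}\cdot\mathrm{poly}(q,\log|A|).
\]
\end{lemma}
\begin{proof}
This is immediate if $\Delta<4000q^2$. Otherwise there are $K=O(q(h_1-h_0)/\Delta)$ windows, each with $O(n|A|q)$ variables and constraints. The objective coefficients are given by sums of powers of consecutive integers, which take $\mathrm{poly}(q)$ operations. The same sums, applied to longer Taylor polynomials, give the normalizing constant of $\phi$ to accuracy $2^{-Cq}$ for any desired $C$. Rounding $\phi$ at this accuracy affects only the constants in Lemma~\ref{lem:smooth}.

Turn each inequality, other than the bounds $[-2,2]$, into an equation with its own nonnegative slack variable. Give the slack variables a redundant upper bound of size $\mathrm{poly}(n,|A|,q)$. The constraint matrix now has full row rank. The rows of a window involve only variables of that window and the next. So the rows of pairs of consecutive windows form a path decomposition of width $O(n|A|q)$. Lemma~\ref{lem:smooth} supplies an interior point. Theorem~\ref{thm:dly} then reaches accuracy $\zeta$ in expected time $K(n|A|)^3\,\mathrm{poly}(q,\log|A|)$. We solve $n$ such programs.
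\end{proof}

\subsection{Solving the Full Horizon}\label{sec:solver}

The quantity $\eta$ involves $e_{h_1}$ in absolute value, and this can be large near a change of optimal action. We therefore choose the ends of the blocks at random. The time $H$ itself cannot be moved, so the blocks shrink geometrically as they approach it.

The algorithm takes a slope budget $B\le MH$ and an error $0<\epsilon\le B$. We assume $H\ge2000$, since otherwise backward induction suffices. Below, $c\le1/8$ is a small absolute constant.

\begin{algorithm}[H]
\caption{Horizon Smoothing: $\solver(B,\epsilon)$}
\begin{algorithmic}[1]
\State Let $t_1=1000$. For $m=1,2,\dots$, as long as $H-t_m\ge1000$, let
\[
N_m=\lfloor\min\{t_m,H-t_m\}/8\rfloor\qquad\text{and}\qquad t_{m+1}=t_m+N_m.
\]
\State Let $R$ be the last index for which $N_R$ is defined.
\State Let $\lambda=c\sqrt{\epsilon/(Bn^8\log^4H)}$ and $\zeta=\epsilon/(8R+8)$.
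\State For $m\le R$, let $\Delta_m=\lfloor\lambda N_m\rfloor$ and let $h_m$ be a uniform integer in $[t_m+N_m/4,\ t_m+3N_m/4]$.
\State Let $h_0=1000$, $h_{R+1}=H$ and $\Delta_{R+1}=0$.
\State Compute $u_0=v_{h_0}$ and an optimal policy for the last $h_0$ steps by backward induction.
\For{$m=1,\dots,R+1$}
\State $(u_m,(\pi^{m,i})_{i\in S})=\block(u_{m-1},h_{m-1},h_m,\Delta_m,\zeta)$.
\EndFor
\State \Return $u_{R+1}$ and the policies computed.
\end{algorithmic}
\end{algorithm}

The schedule has $R=O(\log H)$, $N_m\ge125$, $N_{m-1}\le2N_m$ and $H-h_R=O(1)$. Since $\Delta_m\le N_m/8$, every call satisfies \eqref{eq:blockcond}, and $h_{m-1}-\Delta_m\ge t_m/2$ for $m\le R$. Let $\phi_m$ and $\eta_m$ be the distribution and the error \eqref{eq:eta} of call $m$. Note that $\eta_{R+1}=0$.

The pieces form a single policy as follows. For each $m\ge1$, the controller independently draws $k_m$ from $\phi_m$ conditioned on $k_m\ge0$, and it sets $k_0=0$. If its state at time $h_m+k_m$ is $i$, it follows $\pi^{m,i}$ until time $h_{m-1}+k_{m-1}$. It plays the last $h_0$ steps optimally.

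\begin{lemma}[Smoothing Error]\label{lem:eta}
For each $m\le R$ we have $\E\,\eta_m\le C(\beta+n\Gamma B\lambda^2)$.
\end{lemma}
\begin{proof}
Write $t,N,\Delta,\phi$ for the parameters of call $m$. The time $h_{m-1}-\Delta$ is at least $t/2\ge N$. So by \eqref{eq:convexB}, the second term of $\eta_m$ is at most $C\beta+\Gamma B\lambda^2$.

For the first term, fix a state $i$. Put $\kappa=\Gamma B/t^2$ and $f(h)=v_h(i)+\kappa h^2/2$ on the integers of $[t,t+N]$. By \eqref{eq:convexB}, every second difference of $f$ within this interval is at least $-\beta'$, where $\beta'=C\beta$.

Let $\bar f$ be the greatest convex minorant of $f$. We claim that $0\le f-\bar f\le\beta'$. Suppose $f-\bar f$ attains a positive maximum $\gamma$ at $h$. Then $h$ lies between two consecutive points at which $f=\bar f$, and $\bar f$ is affine between them. Let $k$ be the distance from $h$ to the nearer of the two. The second difference of $f$ at $h$ with step $k$ is at most $0-2\gamma+\gamma$. Hence $\gamma\le\beta'$.

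It follows that
\[
|e_h(i)|\le\beta'+\kappa\Delta^2+\sum_{k\ge1}\phi(k)\big(\bar f(h+k)-2\bar f(h)+\bar f(h-k)\big).
\]
The slopes of $\bar f$ lie between the least and greatest slopes of $f$. These differ by at most $2B/t+\kappa N\le2\Gamma B/t$. So for each $k$, the second differences in the display are nonnegative and their sum over $h$ is at most $2k^2\Gamma B/t$. The time $h_m$ is uniform over at least $N/3$ values, so the last term has expectation $O(\Gamma B\lambda^2)$ at $h=h_m$. Also $\kappa\Delta^2\le\Gamma B\lambda^2$. To bound the maximum over $i$, we sum only the last term over the $n$ states.
\end{proof}

\begin{lemma}[Quality of $\solver$]\label{lem:quality}
Suppose that $\epsilon\ge C_0\beta\log H$. With probability at least $9/10$, we have $\|u_{R+1}-v_H\|_\infty\le\epsilon$ and the policy is $O(\epsilon n\log H)$-optimal.
\end{lemma}
\begin{proof}
For $C_0$ large and $c$ small, Lemma~\ref{lem:eta} gives $\sum_m\E\,\eta_m\le\epsilon/20$. With probability at least $9/10$ we then have $\sum_m(\eta_m+4\zeta)\le\epsilon$. Assume this holds. By Lemma~\ref{lem:blockquality} and induction,
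\[
\|u_m-v_{h_m}\|_\infty\le\sum_{m'\le m}(\eta_{m'}+4\zeta)\le\epsilon.
\]
The same lemma shows that the losses of call $m$ satisfy $\sum_k\phi_m(k)\,\loss_m(i,k)\le2\epsilon$ for every $i$.

The combined policy leaves $\pi^{m,i}$ at a time that is at least $h_{m-1}$, and gaps are nonnegative. Given the switching times, its loss in piece $m$ is therefore at most $\sum_i\loss_m(i,k_m)$, whatever state it has reached. Since $\phi_m$ is symmetric, $\Pr[k_m=k]\le2\phi_m(k)$. So each piece has expected loss at most $4n\epsilon$, and there are $O(\log H)$ pieces.
\end{proof}

\begin{lemma}[Runtime of $\solver$]\label{lem:time}
$\solver$ runs in expected time $\otilde(n^8|A|^3\sqrt{B/\epsilon})$.
\end{lemma}
\begin{proof}
For $m\le R$ we have $h_m-h_{m-1}\le3N_m$ and $\Delta_m+1\ge\lambda N_m$. By Lemma~\ref{lem:blocktime}, each of these $O(\log H)$ calls takes expected time $\otilde(n^4|A|^3/\lambda)$. The initialization and the last call use $O(1)$ steps of backward induction.
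\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:quality} and~\ref{lem:time} with $B=MH$. The second slope budget of Lemma~\ref{lem:slopes} gives a running time that depends only polylogarithmically on $H$.

\begin{corollary}[Bounded Total Reward]\label{cor:bounded}
Suppose the MDP is lazy, its rewards lie in $[0,1]$, and $\|v_H\|_\infty\le1$. For every $\epsilon\in(0,1]$, the guarantees of Theorem~\ref{thm:main} can be achieved in expected time $\otilde(|S|^{8.5}|A|^3/\sqrt\epsilon)$.
\end{corollary}
\begin{proof}
Take $M=1$ and $B=\min\{n,H\}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Here we prove Theorem~\ref{thm:lower}. Randomized SETH \cite{IP01} states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

Fix $k$, and take a $k$-CNF formula with $N$ variables and $m=O(N^k)$ clauses, where $N$ is large. Both reductions take $\mathrm{poly}(N)$ time. They produce an MDP with $M=1$, with $\mathrm{poly}(N)$ states and actions, and with rational data of $O(N)$ bits. In both, the controller waits in a start state, and the time at which it leaves encodes an assignment.

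\subsection{Small Errors Require Linear Time}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Put $b=\lceil2\log N\rceil$ and $K=2^b$. Split the variables into $d=\lceil N/b\rceil$ groups of $b$, adding unused variables if needed. Choose distinct primes $q_1,\dots,q_d\in[K,2K]$. An integer $y$ encodes the assignment that gives group $j$ the bits of $(y\bmod q_j)\bmod K$. By the Chinese remainder theorem, every assignment is encoded by some $0\le y<\prod_jq_j$.

The truth value $\chi_\Phi(y)\in\{0,1\}$ of a clause $\Phi$ has a period $Q_\Phi\le(2K)^k$. Let $\Lambda$ be a positive integer, and let $f_\Phi$ be the piecewise linear interpolation of the values $f_\Phi(\Lambda y)=\Lambda\chi_\Phi(y)$. Build a deterministic cycle of $\Lambda Q_\Phi$ states, in which position $s$ has reward $f_\Phi(s+1)-f_\Phi(s)\in\{-1,0,1\}$. The value of position $0$ at time $h$ is $f_\Phi(h)-f_\Phi(0)$.

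The start state has reward zero and two actions. One stays there. The other moves to position $0$ of the cycle of a uniformly random clause. With $H=\Lambda\prod_jq_j$, the value of the start state is
\[
\max_{0\le h<H}\frac1m\sum_\Phi f_\Phi(h)-\frac1m\sum_\Phi f_\Phi(0).
\]
The maximum is attained at a multiple of $\Lambda$. It equals $\Lambda$ if the formula is satisfiable and is at most $\Lambda-\Lambda/m$ otherwise. The subtracted term is known.

We have $|S|\le1+m\Lambda(2K)^k$. Taking $\Lambda$ to be a sufficiently large fixed power of $N$ ensures that $\Lambda/m>2|S|^{1-\delta}$. An estimate with error $|S|^{1-\delta}$ then decides satisfiability. Since $H\le\Lambda(2K)^d=2^{N+o(N)}$, the stated running time would contradict SETH.
\end{proof}

\subsection{Larger Errors Require Square-Root Time}

A cycle contributes oscillations of size only $O(|S|M)$, so larger errors call for a different construction. We first design a short game that tests whether a real number $\tau$ encodes a satisfying assignment. Its payoff depends on $\tau$ only through a quadratic polynomial.

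Put $b=\lceil\log N\rceil$, $K=2^b$ and $d=\lceil N/b\rceil$. Regard an assignment as a sequence of digits $\sigma_1,\dots,\sigma_d\in\{0,\dots,K-1\}$. Put $w_j=(16K)^{-j}$, so that $w_d=2^{-N-o(N)}$. The \emph{code} of a prefix $\sigma_1,\dots,\sigma_j$ is
\[
\sum_{l\le j}w_{l-1}\sigma_l/K\ \in[0,1].
\]
Distinct prefixes of length $j$ have codes at least $16w_j$ apart. This is clear if only their last digits differ. Otherwise, by induction, the distance is at least $15w_{j-1}$.

The game begins with a uniformly random clause. The player picks one of its literals, and from then on may use only digits consistent with that literal being true. Play starts at level $d$ with a bit $z=0$. At level $j\ge1$ with bit $z$, the player picks an allowed digit $\sigma_j$. This determines
\[
\alpha=\frac{\sigma_j}K+\frac z{16K}\in[0,1].
\]
The player receives the bonus $\alpha(1-\alpha)w_{j-1}^2$ and moves to level $j-1$, with a new bit that equals $1$ with probability $\alpha$. At level $0$ with bit $z$, the player receives $-(\tau-z)^2$. Let $\mathcal G(\tau)$ be the optimal expected payoff.

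\begin{lemma}[Value of the Game]\label{lem:game}
If $y$ is the code of a satisfying assignment, then $\mathcal G(\tau)\ge-(\tau-y)^2$. If the formula is unsatisfiable, then $\mathcal G(\tau)\le-9w_d^2/m$ for all $\tau\in\R$.
\end{lemma}
\begin{proof}
Fix the chosen literal. Let $Y_j$ be the set of codes of allowed prefixes of length $j$, with $Y_0=\{0\}$. Let $f_j^z$ be the optimal payoff from level $j$ with bit $z$. We show by induction on $j$ that
\begin{equation}\label{eq:game}
-\dist(\tau,Y_j+w_jz)^2\ \le\ f_j^z\ \le\ -\min\{\dist(\tau,Y_j+w_jz),\,3w_j\}^2.
\end{equation}
The case $j=0$ is immediate. For $j\ge1$, write $w=w_{j-1}$. A digit has value $\alpha f_{j-1}^1+(1-\alpha)f_{j-1}^0+\alpha(1-\alpha)w^2$. We use the identity
\[
\alpha(\tau-y-w)^2+(1-\alpha)(\tau-y)^2-\alpha(1-\alpha)w^2=(\tau-y-\alpha w)^2.
\]
As $y$ ranges over $Y_{j-1}$ and the digit over its allowed values, $y+\alpha w$ ranges over $Y_j+w_jz$. This gives the lower bound.

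For the upper bound, fix a digit. Suppose first that $|\tau-y-\alpha w|\le2w$ for some $y\in Y_{j-1}$. Then $y$ and $y+w$ are within $3w$ of $\tau$. By the separation of codes, they are the points of $Y_{j-1}$ and $Y_{j-1}+w$ nearest to $\tau$. The induction hypothesis and the identity bound the value of the digit by $-(\tau-y-\alpha w)^2$. If there is no such $y$, then $\tau$ is at distance at least $w$ from both sets. The value of the digit is then at most $-w^2+w^2/4\le-9w_j^2$. This proves \eqref{eq:game}.

The first claim follows by always choosing a true literal. For the second, note that at most one full assignment has its code within $3w_d$ of $\tau$. Take a clause that this assignment falsifies, or any clause if there is no such assignment. By \eqref{eq:game}, every literal of that clause has value at most $-9w_d^2$. Every other clause has value at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
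Let $H=2H_0$ be a power of two, to be chosen below. Put $\Lambda=4\log H_0$ and $U=H_0/\Lambda$. To the time $h\le H$ we associate $x=h/H_0$ and $\tau=x-1$. After we add $4$, the final payoff of the game is
\[
4-(\tau-z)^2=\big(4-(1+z)^2\big)+2(1+z)x-x^2.
\]
Together with the bonuses, the total payoff is thus a sum of $d+3$ terms. Each has the form $\gamma$, $\gamma x$ or $-x^2$, with $\gamma\in[0,4]$. For each possible term we build a lazy Markov chain whose value at time $h$ is close to $U/4$ times the term.
\begin{itemize}
\item For $\gamma$, use a state with reward $\gamma/4$ that moves with probability $1/U$ to an absorbing state of reward zero. Its value is at most $U\gamma/4$ for all $h$, and is within $1$ of this for $h\ge H_0$.
\item For $\gamma x$, use an absorbing state with reward $U\gamma/(4H_0)$.
\item For $-x^2$, use a counter that starts at $0$, increases with probability $1/H_0$ at each step, and stops at $\Lambda$. At count $s$ the reward is $-Us/(2H_0)$. Without the cap, the value would be $-Uh(h-1)/(4H_0^2)$. A binomial variable $X$ with mean at most $2$ has $\E\max\{X-\Lambda,0\}\le\E\,2^{X-\Lambda}\le e^2H_0^{-4}$. So the value is $-Ux^2/4+O(1)$.
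\end{itemize}
All these rewards lie in $[-1,1]$, so the values of the chains are $1$-Lipschitz in $h$.

All other rewards are zero. From the start state the controller may wait or enter the game. The states of the game record the clause, the literal, the level and the bit. Terms are not paid directly. When a term arises and $s$ terms remain, counting this one, the process enters the chain of that term with probability $1/s$ and otherwise continues the game. So each of the $d+3$ terms is selected with probability $1/(d+3)$. Finally, every transition from a state outside the chains is carried out only with probability $1/2$, and the state otherwise stays fixed. The resulting MDP is lazy.

Suppose the game is entered at time $h$. Any policy, continued arbitrarily if time runs out, induces a randomized strategy in the game. The process reaches a chain after $O(d)$ steps in expectation. Evaluating that chain at time $h$ instead of the arrival time therefore changes the expected return by $O(d)$. Hence the return is at most
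\[
\frac{U}{4(d+3)}\big(4+\mathcal G(h/H_0-1)\big)+O(d).
\]
Never entering the game earns zero. By Lemma~\ref{lem:game}, if the formula is unsatisfiable then the start state has value at most
\[
\frac U{d+3}-\frac{9Uw_d^2}{4m(d+3)}+O(d).
\]
If $y$ is the code of a satisfying assignment, the controller can begin trying to enter at time $h=\lfloor(1+y)H_0\rfloor\ge H_0$ and then play optimally for $\tau=h/H_0-1$. The same comparison shows that it earns at least $U/(d+3)-O(d)$.

Choose the least $H$ for which $9Uw_d^2/(4m(d+3))>2H^a+Cd$, where $C$ is large enough to cover both $O(d)$ terms. An estimate with error $\epsilon=H^a$ then decides satisfiability. This choice has $\log H=O(N)$ and $H/\epsilon=4^{N+o(N)}$. The stated running time would be $2^{(1-2\delta)N+o(N)}$ for every $k$, contradicting SETH.
\end{proof}

\section{Summary and Remarks}

We have shown that the values of a time-homogeneous finite horizon MDP can be approximated with square-root dependence on the horizon, provided the error is at least $C_0|S|M\log H$ or the MDP is lazy. Under randomized SETH the exponent is optimal, and the threshold for general MDPs cannot be lowered to $|S|^{1-\delta}M$.

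The results have several limits. The factor $|S|^8|A|^3$ is large, and we have not tried to optimize it. We count arithmetic operations and do not analyze bit complexity. The lower bounds concern values, and do not apply to an algorithm that outputs only a program for choosing actions. For an $\epsilon$-optimal policy in a general MDP, our algorithm needs $\epsilon$ to be at least a constant times $|S|^2M\log^2H$, which is above the threshold for values.

It would be interesting to combine the square-root dependence on $H$ with the nearly linear dependence on the input size that variance reduction provides. It is also open whether a similar speedup holds for two-player stochastic games. Their value operator is not convex, so the one-sided inequality of Lemma~\ref{lem:shift} is not available.

\end{document}
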